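# The Minimax Regret of Byzantine Online Optimization with Smooth Scalar Losses Is Asymptotically Network Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahoo, Gokhale and Kalaimani measure an agent's regret in a Byzantine network against a time-varying convex combination of the regular agents' losses, fixed after the run. For scalar strongly convex losses they prove an $O((\ln T)^2)$ bound with a network-dependent coefficient. We study how far deterministic algorithms with unrestricted messages can improve it. Let $\tau^*$ be the number of rounds the network needs to halve a disagreement. For normalized losses, every algorithm has worst-case regret at least $\frac12\ln T-O(\ln\ln T)$ and at least $\min\{\tau^*,T\}/25$. When the losses have Lipschitz derivatives and $\tau^*$ is finite, we attain $\frac12\ln T+O(\tau^*\ln\ln T)$. The optimal leading term is then that of a single agent. Without smoothness we attain $O(\tau^*\ln T)$. We also give $3$-robust networks on which the trimming algorithm of Sahoo et al. has regret $2^{\Omega(N)}\ln T$ for large $T$, however the combination is chosen.

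## 1. INTRODUCTION

In distributed online optimization, each agent is judged on losses that it learns about only through its neighbours. This information arrives late, and against adversarial losses a delay typically multiplies the regret [WO02]. For strongly convex losses with equal weights, Wan et al. [WWX+24] exhibit fault-free networks on which the coefficient of $\ln T$ must grow like the inverse square root of the spectral gap. They also give a nearly matching algorithm; see [YYJ+26] for compressed messages. Leading terms that do not depend on the network are known in stochastic optimization [POP20].

With Byzantine agents, the average of the regular agents' losses cannot be minimized exactly, and one settles for a convex combination [SV15, SG19]. Online, Dong et al. [DWLT23] show that gradient descent with standard robust aggregation has linear regret for the average. Sahoo, Gokhale and Kalaimani [SGK21] instead let the combination vary with time and depend on the whole execution. On $(2F+1)$-robust graphs they bound the agent's regret of trimmed gradient descent by $O((\ln T)^2)$, with a coefficient governed by the rate of consensus. We know of no earlier lower bound for this regret.

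The results for equal weights suggest that the best possible bound is the consensus time multiplied by $\ln T$. For smooth losses this is false. Our results concern deterministic algorithms, unrestricted messages and scalar strongly convex losses, normalized as in Section 3.

- For losses with Lipschitz derivatives, we attain regret $\frac12\ln T+O(\tau^*\ln\ln T)$ on every network with finite agreement time $\tau^*$. Without smoothness we attain $O(\tau^*\ln T)$ (Theorem 1). On the networks of [SGK21], $\tau^*\le N$, and at each step $2F+1$ agents receive weight at least $1/(6F+3)$.
- We prove the lower bounds $\frac12\ln T-O(\ln\ln T)$ and $\min\{\tau^*,T\}/25$ on every network, for quadratic losses and arbitrary weights (Theorem 2).
- We show that a new algorithm is needed: for the algorithm of [SGK21], the coefficient of $\ln T$ can be exponential in $N$ (Theorem 3).

Sections 2 and 3 set up the model. Section 4 contains the algorithm and the bounds, Section 5 the exponential example, and Section 6 the remaining gaps.

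*Notation:* We write $[T]=\{1,\dots,T\}$, $x_+=\max\{x,0\}$ and $\ell(x,a)=\frac12(x-a)^2$. Throughout, $T\ge3$. In Section 4, $O(\cdot)$ hides absolute constants unless stated otherwise.

## 2. PRELIMINARIES

### 2.1 Graph Theory

The agents are the $N\ge2$ vertices of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$.

**Definition 1** ([ZS12]). A vertex set is *$r$-reachable* if one of its members has at least $r$ neighbours outside it. The graph is *$r$-robust* if, of any two disjoint nonempty vertex sets, at least one is $r$-reachable.

The complete graph on $2r-1$ vertices is $r$-robust, since the smaller set is always $r$-reachable. Adding a vertex with at least $r$ neighbours preserves $r$-robustness [ZS12]. Indeed, either one set is the new vertex alone, or that vertex can be deleted from both sets.

### 2.2 The Adversarial Model

An unknown fixed set $\mathcal A$ of agents may send arbitrary messages, different for each neighbour. The other agents form the regular set $\mathcal R$. We assume only that $\mathcal A$ belongs to a known family of proper subsets of $\mathcal V$ that includes $\emptyset$. A *network* is a graph together with such a family. In the *$F$-local* model of [SGK21], each agent has at most $F$ neighbours in $\mathcal A$.

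The following task is one phase of approximate agreement [DLP+86].

**Definition 2.** A *halving protocol* is a deterministic protocol with real inputs and outputs and two properties. The regular outputs lie in the interval spanned by the regular inputs, and they span at most half its length. The *agreement time* $\tau^*\in\{1,2,\dots,\infty\}$ is the least number of rounds of such a protocol.

## 3. PROBLEM STATEMENT

At step $t$, each regular agent $j$ plays $x_j(t)\in\mathbb R$, is shown its loss function $f_t^j$, and exchanges one message with each neighbour. Algorithms are deterministic and may know the network, the horizon and the loss class. Memory and message size are unrestricted.

**Definition 3** (Agent's regret). For stochastic vectors $\alpha(1),\dots,\alpha(T)$ on $\mathcal R$, let
$$\mathsf{Reg}_T(\alpha)=\max_{j\in\mathcal R}\ \sup_{u\in\mathbb R}\ \sum_{t=1}^T\sum_{i\in\mathcal R}\alpha_i(t)\big(f_t^i(x_j(t))-f_t^i(u)\big).$$
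The *minimax regret* $\mathsf{Reg}^*_T$ is the infimum over algorithms of the supremum over executions of $\min_\alpha\mathsf{Reg}_T(\alpha)$.

This is the agent's regret of [SGK21], and one sequence $\alpha$ must serve all agents. The weights are *$(\beta,\gamma)$-admissible* if each $\alpha(t)$ has at least $\gamma$ entries of size at least $\beta$. In [SGK21], $\gamma\ge F+1$ and $\beta$ is exponentially small in $|\mathcal R|$. Our lower bounds hold even when no admissibility is required.

**Assumption 1.** Each loss is $f_t^i(x)=\frac12x^2+\varphi_t^i(x)$, where $\varphi_t^i$ is convex and $1$-Lipschitz and has a $\Lambda$-Lipschitz derivative. The value $\Lambda=\infty$ means that differentiability is not required.

Every weighted sum of such losses is minimized in $[-1,1]$. The quadratics $\ell(\cdot,a)$ with $|a|\le1$ have $\Lambda=0$.

For $\Lambda=\infty$, Assumption 1 only normalizes the setting of [SGK21]. There $f$ is convex and $L$-Lipschitz, and is $\rho$-strongly convex on an interval $[-K,K]$ containing its minimizer. Continue $f$ outside this interval by parabolas of curvature $\rho$, with initial slopes $f'_+(K)\ge0$ and $f'_-(-K)\le0$. The result is $\frac\rho2x^2$ plus a convex $(L-\rho K)$-Lipschitz function. Projecting a play onto $[-K,K]$ does not increase it. After rescaling, our upper bounds therefore apply with the factor $(L-\rho K)^2/\rho\le L^2/\rho$.

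Conversely, continue $\ell(\cdot,a)$ linearly where $|x-a|>2$. This gives a smooth loss of the type in [SGK21], with $\rho=K=1$ and $L=2$, that is unchanged on $[-1,1]$. Since plays may be projected onto $[-1,1]$, our lower bounds apply to that class too.

## 4. MAIN RESULTS

The algorithm starts from follow-the-approximate-leader [HAK07]. Each agent substitutes provisional values for data that have not yet been agreed on. The resulting error is $O(\tau/t)$ at step $t$, which sums to $O(\tau\ln T)$.

An agent whose provisional value was wrong has learned that the regular agents' data differ, so the weights have room to move. It then makes its play insensitive to its estimate near the place where the error occurred. This distortion is paid for by reweighting. The difficulty is that different agents distort their plays in different directions, while the weights are common.

### 4.1 The algorithm

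Fix a halving protocol with $\tau$ rounds.

*Stages.* Time is divided into consecutive stages $(n,\Gamma]$. The initial stage has $n=0$ and $\Gamma=T_0$. Here $T_0=\lceil\tau k_0^{14}\rceil$ with $k_0=256(1+\Lambda)^2$, and $T_0=T$ if $\Lambda=\infty$. Each *later* stage has parameters
$$k=(n/\tau)^{1/14},\quad \Gamma=\lfloor kn\rfloor,\quad H=\lceil\log_2 2k\rceil,\quad \Delta=H\tau,\quad \delta=\frac{k\tau}{n}=k^{-13},\quad M=\lceil\tau k^7\rceil .$$
Since $k\ge k_0\ge256$, we have $8H+32\le k/2$ and $\Delta\le n\le\Gamma/2$. Since $\Gamma\ge\sqrt k\,n$, the quantity $\ln(n/\tau)$ grows by a factor of at least $29/28$ in each later stage. The number $S$ of stages meeting $[T]$ is thus $O(1+\ln\ln T)$.

For $t$ in a stage ending at $\Gamma$, put
$$s_t=t/\Gamma,\qquad \lambda_t=1-s_t,\qquad W_t=1+\sum_{r\le t}\lambda_r .$$

*Agreement.* At each step $r$, agent $j$ produces an input $a_j(r)\in[-1,1]$. From that step on, the agents repeatedly apply the halving protocol to these inputs, in parallel with the instances for other steps. Let $b_j(r,h)$ be the value of $j$ after $h$ repetitions, with $b_j(r,0)=a_j(r)$. Continue the execution arbitrarily beyond $T$. The values stay in the range of the regular inputs and have a common limit $a(r)$, with
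$$|b_j(r,h)-a(r)|\le2^{1-h}.\tag{1}$$
The reference trajectory, which the agents do not know, is
$$y(1)=0,\qquad y(t+1)=y(t)+\frac{a(t)-y(t)}{W_t}.\tag{2}$$

**Algorithm 1** (agent $j$, step $t$ of stage $(n,\Gamma]$). The agent keeps two step functions $U,D:\mathbb R\to[0,1]$, set to zero at the start of each stage. A point is *full* if $U+D=1$ there.

1. In a later stage, if $r=t-\Delta$ satisfies $n<r\le\Gamma/2$, examine step $r$. Flag it *up* if $b_j(r,h)\ge b_j(r,H)+2/k$ for some $h\le H$. Otherwise, flag it *down* if $b_j(r,h)\le b_j(r,H)-2/k$ for some $h\le H$.
2. After an up flag, add $1/M$ to $U$ at every non-full point within $\delta$ of $\hat y_j(r)$. After a down flag, do the same to $D$.
3. Compute $\hat y_j(t)$ by running (2) with $b_j(r,\lfloor(t-r)/\tau\rfloor)$ in place of $a(r)$, for all $r<t$.
4. Play $x_j(t)=\hat y_j(t)-\lambda_t\Phi_{j,t}'(\hat y_j(t))$, where
$$\Phi_{j,t}(x)=\int\big[(\xi-x)_+U(\xi)+(x-\xi)_+D(\xi)\big]\,d\xi .$$
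5. Choose $-a_j(t)\in\partial\varphi_t^j(\hat y_j(t))$, and perform one round of every agreement instance $r\le t$.

The function $\Phi_{j,t}$ is nonnegative and, within a stage, nondecreasing in $t$. Its second derivative is $U+D\in[0,1]$ almost everywhere. Evaluating it at $x-\Phi_{j,t}'(x)$ gives $(\Phi_{j,t}')^2\le2\Phi_{j,t}$. Each flag adds mass at most $2\delta/M\le\mu:=2k^{-6}/n$, so $|\Phi_{j,t}'|\le\mu\Gamma\le1$.

### 4.2 Five lemmas

**Lemma 1.** We have $W_t\ge1+t/4$, and $W_{t-1}/\Gamma\le s_t-s_t^2/4$ for $t\ge2$. Moreover,
$$|\hat y_j(t)-y(t)|\le\frac4t\sum_{r<t}\big|b_j(r,\lfloor(t-r)/\tau\rfloor)-a(r)\big|\le\frac{16\tau}{t},\tag{3}$$
$$\sum_{t\le T}\frac{(y(t)-a(t))^2}{W_t}\le\ln T+O(S).\tag{4}$$

*Proof.* In every stage $n+1\le\Gamma/2$, so the mean of $\lambda_{n+1},\dots,\lambda_t$ is at least $1/4$. This gives the first bound. Since $s_r\ge r/\Gamma$ for all $r\le t$, we have $W_{t-1}\le t-t(t-1)/(2\Gamma)$, which gives the second.

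By (2), $y(t)$ is a convex combination of $0$ and the earlier $a(r)$. Because $W_i-1\le W_{i-1}$, each $a(r)$ has coefficient at most $1/W_{t-1}\le4/t$. With (1), this proves (3). It also shows $y(t),\hat y_j(t)\in[-1,1]$.

For (4), first note that
$$\sum_{t\le T}\Big(\frac1{W_t}-\frac1t\Big)\le\sum_{t\le T}\frac4{t^2}\sum_{r\le t}s_r\le8\sum_{r\le T}\frac{s_r}r\le8S .$$
Next, (2) gives
$$(y(t)-a(t))^2-a(t)^2=(W_t-1)y(t)^2-W_ty(t+1)^2+\frac{(y(t)-a(t))^2}{W_t}.$$
Summing yields $\sum_{r\le t}[(y(r)-a(r))^2-1]\le16(1+\ln t)$. Since $0\le1/W_t-1/W_{t+1}\le16/t^2$, summation by parts gives $\sum_{t\le T}[(y(t)-a(t))^2-1]/W_t\le O(1)$. ∎

Fix a comparator $u\in[-1,1]$ and put $v_t=y(t)-u$. With an exact estimate, agent $j$ would play
$$z_j(t)=y(t)-\lambda_t\Phi_{j,t}'(y(t)).$$
Both $x_j(t)$ and $z_j(t)$ lie in $[-2,2]$, and $|x_j(t)-z_j(t)|\le|\hat y_j(t)-y(t)|$. Also, for some $\chi\in[0,\lambda_t]$ depending on $j$ and $t$,
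$$z_j(t)-u=(1-\chi)v_t-\lambda_t\Phi_{j,t}'(u).\tag{5}$$

Sums over a stage include only steps $t\le T$. For each later stage, define
$$P_j=\Phi_{j,\min\{\Gamma,T\}}(u),\qquad V=\sum_ts_t^2v_t^2 .$$
In such a stage $s_t\ge1/k$ and $\sum_ts_t^{-2}\le k^2n$.

**Lemma 2** (Cost of the distortion). For each regular $j$,
$$\sum_{t\le T}\big[\ell(z_j(t),a(t))-\ell(u,a(t))\big]\le\frac12\ln T+O(S)+\sum_{\text{later stages}}\Big(18k^2nP_j-\frac3{32}V\Big).$$

*Proof.* Let $\Psi_t(x)=\frac12(x-u)^2-\lambda_t\Phi_{j,t}(x)$, $E_t=W_t\Psi_t(y(t+1))$ and $E_0=u^2/2$. We drop the indices $j,t$ where possible. We have $z-u=\Psi_t'(y)$, $y-a=W_t(y-y(t+1))$ and $\Psi_t''\le1$. Hence
$$\begin{aligned}\ell(z,a)-\ell(u,a)&=(z-u)(y-a)+\tfrac12\lambda^2\Phi'(y)^2-\tfrac12v^2\\&\le W_t\Psi_t(y)-E_t+\frac{(y-a)^2}{2W_t}+\lambda^2\Phi(y)-\tfrac12v^2 .\end{aligned}$$
Within a stage, $\lambda_{t-1}=\lambda+1/\Gamma$ and $\Phi_{j,t-1}\le\Phi$, so
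$$W_t\Psi_t(y)-E_{t-1}\le\tfrac12\lambda v^2+(W_{t-1}/\Gamma-\lambda^2)\Phi(y).$$
This also holds at the first step of a stage, because $\Phi=0$ there and any preceding stage ends with $\lambda_{t-1}=0$. Therefore
$$\ell(z,a)-\ell(u,a)\le E_{t-1}-E_t+\frac{(y-a)^2}{2W_t}+\Big[\frac{W_{t-1}}\Gamma\Phi(y)-\frac s2v^2\Big].$$

The bracket is nonpositive in the initial stage. In a later stage, $\Phi(y)\le P_j+\sqrt{2P_j}\,|v|+v^2/2$. By Lemma 1 the bracket is then at most
$$P_j+\sqrt{2P_j}\,|v|-\frac{s^2v^2}8\le\frac{17P_j}{s^2}-\frac{3s^2v^2}{32}.$$
Sum over $t$ and use (4). It remains to bound $-E_T$. This is nonpositive if $T$ is in the initial stage. Otherwise,
$$-E_T\le W_T\Big(P_j+\sqrt{2P_j}\,|v_{T+1}|-\frac{s_T}2v_{T+1}^2\Big)\le\frac{2W_TP_j}{s_T}\le4\Gamma P_j\le k^2nP_j .\qquad∎$$

**Lemma 3** (Cost of the delay). In each later stage, $3\sum_t|x_j(t)-z_j(t)|\le V/16+O(\tau)$.

*Proof.* Put $w=28k^{-6}$. Three kinds of steps are handled directly by (3).

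- Steps with $t>\Gamma/2$ contribute $O(\tau)$ in total.
- If $|v_t|>w$, then $3|x_j(t)-z_j(t)|\le48k^{-14}\le s_t^2v_t^2/16$.
- If the segment between $y(t)$ and $\hat y_j(t)$ is entirely full, then $|x_j(t)-z_j(t)|=s_t|\hat y_j(t)-y(t)|\le16\tau/\Gamma$. These steps contribute $O(\tau)$.

Call the other steps *exposed*. For these we sum the middle expression in (3) over pairs $(r,t)$.

For fixed $t$, the terms with $t-r\ge\Delta$ sum to at most $\tau2^{2-H}\le2\tau/k$, by (1). If $t-r<\Delta$, $r>n$ and $j$ does not flag $r$, then the term is at most $3/k$. These two kinds of pairs contribute at most
$$\sum_{n<t\le\Gamma}\frac4t\cdot\frac{(2+3H)\tau}k\le\frac{4(2+3H)\tau\ln k}k=O(\tau).$$

Every other pair has $t-r<\Delta$, with $r\le n$ or $r$ flagged. By (1), a fixed $r$ contributes at most $16\tau/n$ over all $t$ in the stage. So it suffices to show that only $O(n)$ values of $r$ occur. At most $\Delta\le n$ of them satisfy $r\le n$.

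Consider a flagged $r>n$ with an exposed $t\in(r,r+\Delta)$. In this stage $y$ moves by at most $8/n$ per step. By (3), both $y(t)$ and $\hat y_j(t)$ are within $(8H+32)\tau/n\le\delta/2$ of $\hat y_j(r)$. Consequently $|\hat y_j(r)-u|\le w+\delta$. Moreover, some point within $\delta/2$ of $\hat y_j(r)$ is not full at step $t$, and so was not full at step $r$.

Cover $[u-w-\delta,u+w+\delta]$ by $O(k^7)$ intervals of length $\delta/2$, and fix one of them, $I$. Once $M$ flags with $\hat y_j(r)\in I$ have been processed, every point within $\delta/2$ of $I$ is full. Each flag is processed after $\Delta$ steps. Hence $I$ accounts for at most $M+\Delta$ values of $r$. The total is $O(k^7\cdot\tau k^7)=O(n)$. ∎

**Lemma 4** (Quadratic surrogates). There are numbers $e_j(t)$ such that, for all regular $i,j$,
$$f_t^i(x_j(t))-f_t^i(u)\le\ell(x_j(t),a_i(t))-\ell(u,a_i(t))+e_j(t).$$
In the initial stage, $e_j(t)=O(\min\{1,\tau/t\})$. In each later stage,
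$$\sum_te_j(t)\le V/32+32(1+\Lambda)^2k^2nP_j+O(\tau).$$

*Proof.* Write $x=x_j(t)$, $\hat y=\hat y_i(t)$ and $\varphi=\varphi_t^i$. We must bound $\varphi(x)-\varphi(u)+a_i(t)(x-u)$. By convexity and the Lipschitz property, it is at most $2|x-\hat y|$. In the initial stage $x=\hat y_j(t)$, so (3) gives the claim.

In a later stage, convexity bounds the same quantity by
$$(\varphi'(x)-\varphi'(\hat y))(x-u)\le\Lambda\big[(x-\hat y)(x-u)\big]_+ .$$
Put $d=\sqrt{2P_j}+32\tau/n$. By (3) and (5), $x-u=(1-\chi)v_t+d_1$ and $x-\hat y=-\chi v_t+d_2$, with $|d_1|,|d_2|\le d$. We may therefore take
$$e_j(t)=\Lambda(d|v_t|+d^2)\le\frac{s_t^2v_t^2}{32}+\frac{8(1+\Lambda)^2d^2}{s_t^2}.$$
Now sum, using $d^2\le4P_j+2(32\tau/n)^2$ and $(1+\Lambda)^2k^2\tau/n\le1$. ∎

The next lemma recovers the terms $P_j$. One agent's distortion can cancel the gain that another agent relies on. After averaging over the agents, however, these interactions sum to a square, up to a small error.

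**Lemma 5** (Gain from reweighting). Let $p$ be a stochastic vector on $\mathcal R$, and let $\bar x(r)=\sum_jp_jx_j(r)$. In each later stage there are numbers $\varepsilon_r$ such that $a(r)+k\varepsilon_r$ lies in the range of the regular inputs $a_i(r)$, and
$$\sum_r\varepsilon_r(\bar x(r)-u)\ge\frac{k^3n}4\sum_jp_jP_j-4\tau .$$

*Proof.* Consider the steps $r$ examined by time $T$. Let $m_r^+$ be the $p$-average of the mass that the examination of $r$ adds to $U$ on $(u,\infty)$. Let $m_r^-$ be the corresponding average for $D$ on $(-\infty,u)$. For all other $r$, set both to zero. Then $m_r^++m_r^-\le\mu$. Put $m_r=m_r^+-m_r^-$. For examined $r$ we have $\lambda_r\ge1/2$, and we set
$$\varepsilon_r=\frac{k^4n}4\cdot\frac{m_r}{\lambda_r}.$$
For the other steps set $\varepsilon_r=0$.

We have $|k\varepsilon_r|\le1/k$. If $\varepsilon_r>0$, some regular agent flagged $r$ up. By (1), one of its values is at least $a(r)+1/k$, and hence so is some regular input. The case $\varepsilon_r<0$ is symmetric. This proves the range condition.

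All mass added for step $r$ lies within $2\delta$ of $y(r)$. The resulting increase in $\sum_jp_j\Phi_j(u)$ is therefore at most
$$g_r:=m_r^+(v_r+2\delta)+m_r^-(2\delta-v_r).$$
In particular, $g_r\ge0$ and $\sum_rg_r\ge\sum_jp_jP_j$. Also,
$$Q_r:=-\sum_jp_j\Phi_{j,r}'(u)=\sum_{r'\le r-\Delta}m_{r'} .$$

By (3) and (5), $\bar x(r)-u$ is within $\delta$ of $\omega_rv_r+\lambda_rQ_r$, for some $\omega_r\in[s_r,1]$. For examined $r$ we have $1/k\le\omega_r/\lambda_r\le2$ and $m_rv_r\ge g_r-2\delta\mu$. Hence
$$\frac{m_r}{\lambda_r}(\bar x(r)-u)\ge\frac{g_r}k+m_rQ_r-6\delta\mu .$$
Finally,
$$\sum_rm_r\sum_{r'\le r}m_{r'}=\frac12\Big(\sum_rm_r\Big)^2+\frac12\sum_rm_r^2\ge0,$$
so $\sum_rm_rQ_r\ge-\Gamma\Delta\mu^2$. Sum over $r$ and multiply by $k^4n/4$. The total error is at most
$$\frac{k^4n}4\,\Gamma\mu\,(6\delta+\Delta\mu)\le\frac n{2k}\cdot\frac{7k\tau}n\le4\tau .\qquad∎$$

### 4.3 The upper bound

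**Theorem 1.** Suppose Assumption 1 holds and the network has a halving protocol with $\tau$ rounds. Consider any execution of Algorithm 1, and any stochastic vectors $q(t)$ on $\mathcal R$ with $\sum_iq_i(t)a_i(t)=a(t)$. Then there are stochastic vectors $\pi(t)$ and numbers $0\le\theta_t\le\min\{1/256,(\tau/t)^{1/15}\}$ such that $\alpha(t)=(1-\theta_t)q(t)+\theta_t\pi(t)$ satisfies
$$\mathsf{Reg}_T(\alpha)\le\frac12\ln T+C\tau\min\{\ln T,\ \ln(2+\Lambda)+\ln\ln T\},$$
where $C$ is an absolute constant.

Such vectors $q(t)$ exist because $a(t)$ lies in the range of the regular inputs.

*Proof.* Take $\theta_t=0$ in the initial stage and $\theta_t=1/k$ in later stages. The bound on $\theta_t$ follows from $k\ge256$ and $t\le\tau k^{15}$. Define
$$G(\pi;p,u)=\sum_jp_j\sum_{t\le T}\sum_i\alpha_i(t)\big(f_t^i(x_j(t))-f_t^i(u)\big).$$
This function is continuous, affine in $\pi$ and jointly concave in $(p,u)$. Its domains are compact and convex. By the minimax theorem [Sio58], $\min_\pi\max_{p,u}G=\max_{p,u}\min_\pi G$. The left side is the least regret over weights of the stated form, so we may choose $\pi$ after $(p,u)$.

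Given $(p,u)$, Lemma 5 lets us choose $\pi$ with $\sum_i\alpha_i(t)a_i(t)=a(t)+\varepsilon_t$, where $\varepsilon_t=0$ in the initial stage. The difference $\ell(x,a)-\ell(u,a)$ is affine in $a$ with slope $-(x-u)$. Also, $\ell(\cdot,a(t))$ is $3$-Lipschitz on $[-2,2]$. Lemma 4 therefore gives
$$G\le\sum_jp_j\sum_t\Big[\ell(z_j(t),a(t))-\ell(u,a(t))+3|x_j(t)-z_j(t)|+e_j(t)\Big]-\sum_t\varepsilon_t(\bar x(t)-u).$$

Apply Lemmas 2–5. In each later stage the multiples of $V$ cancel, because $\frac1{16}+\frac1{32}=\frac3{32}$. The coefficient of $k^2n\sum_jp_jP_j$ is $18+32(1+\Lambda)^2-k/4\le0$. What remains is at most
$$\frac12\ln T+O(\tau S)+O\Big(\sum_{t\le\min\{T,T_0\}}\min\{1,\tau/t\}\Big).$$
The last term is $O(\tau\min\{\ln T,\ln(2+\Lambda)\})$, and $S=O(1+\ln\ln T)$. ∎

On a connected fault-free graph, the halving protocol can compute the exact mean, and $q(t)$ can be uniform. For smooth losses, weights that converge to uniform then suffice to remove the network from the leading term. By [WWX+24], exactly uniform weights do not.

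### 4.4 Robust graphs

The following protocol uses the threshold rule of certified propagation [Koo04], which [ZS12] studies on robust graphs.

**Proposition 1.** Let $\mathcal G$ be $(2F+1)$-robust, with $F$-local adversaries. There is a halving protocol with $N$ rounds. With this protocol, the weights in Theorem 1 can be taken $\big(\frac1{6F+3},\,2F+1\big)$-admissible.

*Proof.* Put $\gamma=2F+1$. Agent $j$ initializes $l_j$ and $h_j$ to its input and sends both in each round. It lowers $l_j$ to the $(F+1)$-th smallest $l$-value received, if that is lower. It raises $h_j$ symmetrically. After $N$ rounds it outputs $(l_j+h_j)/2$. All regular values stay in the range $[a_{\min},a_{\max}]$ of the regular inputs.

Suppose $l_j>\vartheta$ at the end. The set of regular agents with $l$-value above $\vartheta$ never grows and never empties, so it is unchanged in some round. Call it $\mathcal S$ in that round. Each member has at most $F$ regular neighbours outside $\mathcal S$, so $\mathcal S$ is not $\gamma$-reachable. All its members have inputs above $\vartheta$. Moreover $|\mathcal S|\ge\gamma$: either $\mathcal V\setminus\mathcal S$ is nonempty and hence $\gamma$-reachable, or $|\mathcal S|=N>\gamma$. The symmetric statements hold if $h_i<\vartheta$.

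Robustness now excludes $h_i<\vartheta<l_j$. Thus $l_j\le h_i$ for all regular $i,j$, and any two outputs differ by at most $(a_{\max}-a_{\min})/2$.

Let $a^-$ and $a^+$ be the means of the $\gamma$ smallest and the $\gamma$ largest regular inputs. The bound $|\mathcal S|\ge\gamma$ gives $l_j\le a^+$ and $h_j\ge a^-$. So the outputs, and the limit of further repetitions, lie in
$$\Big[\frac{a_{\min}+a^-}2,\frac{a_{\max}+a^+}2\Big]=\frac{a^-+[a_{\min},a_{\max}]}2\ \cup\ \frac{a^++[a_{\min},a_{\max}]}2 .$$
The two intervals on the right overlap because $a^+-a^-\le a_{\max}-a_{\min}$. Hence $q(t)$ can be chosen to give $\gamma$ agents weight at least $1/(2\gamma)$. These agents have $\alpha_i(t)\ge1/(3\gamma)$. ∎

### 4.5 The lower bound

**Theorem 2.** On every network, even when all losses are quadratics $\ell(\cdot,a)$ with $|a|\le1$,
$$\mathsf{Reg}^*_T\ge\max\Big\{\frac12\ln\frac T{1+\ln T},\ \frac{\min\{\tau^*,T\}}{25}\Big\}.$$

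*Proof.* The first bound is the single-agent argument of Takimoto and Warmuth [TW00], which we recall. Give every agent the loss $\ell(\cdot,a_t)$ with $a_t=\pm1$, so that the weights are irrelevant. Let $A_t=a_1+\dots+a_t$, and let $x_t$ be the play of one agent. Twice its regret is $\sum_t(x_t^2-2x_ta_t)+A_T^2/T$.

Define $c_T=1/T$ and $c_{t-1}=c_t+c_t^2$. By induction $c_t\le1/t$, so $|c_tA_{t-1}|\le1$. Thus
$$\max_{a=\pm1}\big[x_t^2-2x_ta+c_t(A_{t-1}+a)^2\big]=x_t^2+2|c_tA_{t-1}-x_t|+c_tA_{t-1}^2+c_t\ge c_{t-1}A_{t-1}^2+c_t .$$
Choosing the maximizing signs forces regret at least $\frac12\sum_tc_t$. From $1/c_{t-1}\le1/c_t-1+1/t$ we get $1/c_t\le t+\ln T$, and the first bound follows.

For the second bound, suppose an algorithm guarantees $\min_\alpha\mathsf{Reg}_T(\alpha)\le B$, and put $m=\lfloor25B\rfloor+1$. If $m>T$, then $B\ge T/25$. Otherwise we build a halving protocol with $m-1\le25B$ rounds.

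First consider inputs $\pm1$. An agent with input $c$ simulates the algorithm with the constant loss $\ell(\cdot,c)$. After $m-1$ rounds it knows its first $m$ plays. It *accepts* a sign $c'$ if $\sum_{t\le m}(x_j(t)-c')^2\le2B$. If all regular inputs equal $c$, then every regular agent accepts $c$, as one sees by continuing with the same losses until $T$.

Suppose regular agents $i$ and $j$, possibly equal, accept $+1$ and $-1$ respectively. Write $x_i(t)=1+d_t$ and $x_j(t)=-1+d_t'$. After step $m$, give everyone the loss $\ell(\cdot,0)$. For any weights, the mean of the two regrets against $u=0$ is at least
$$\sum_{t\le m}\Big[\frac{x_i(t)^2+x_j(t)^2}4-\frac{|x_i(t)+x_j(t)|}2\Big]\ge\frac m2-\sum_{t\le m}\max\{|d_t|,|d_t'|\}\ge\frac m2-2\sqrt{mB}>\frac m{10}>B .$$
This is a contradiction, so opposite signs are never both accepted.

For real inputs, run this procedure in parallel for every threshold $\vartheta$. An agent uses the sign $+1$ exactly when its input exceeds $\vartheta$. Let $l_j$ be the infimum of the thresholds at which $j$ does not accept $+1$. Let $h_j$ be the supremum of those at which it does not accept $-1$. Both lie in the range of the regular inputs. Also $l_j\le h_i$ for all regular $i,j$, since otherwise opposite signs are accepted at a threshold between them. The outputs $(l_j+h_j)/2$ therefore define a halving protocol. ∎

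**Corollary 1.** Fix $\Lambda<\infty$. On every network with $\tau^*<\infty$,
$$\lim_{T\to\infty}\frac{\mathsf{Reg}^*_T}{\ln T}=\frac12 .$$
For $T\ge\tau^*$, the minimax regret is $\Omega(\ln T+\tau^*)$ and $O(\ln T+\tau^*\ln2\tau^*)$, with constants depending only on $\Lambda$. If $\tau^*=\infty$, it is at least $T/25$.

*Proof.* Combine Theorems 1 and 2 with the inequality $\tau\ln\ln T\le\ln T+\tau\ln\tau$. ∎

## 5. AN EXAMPLE

In the algorithm of [SGK21], an agent discards the $F$ highest and the $F$ lowest states received. It averages the rest with its own state and subtracts $1/t$ times its own derivative. We start all states at zero.

**Theorem 3.** For each $m\ge2$ there is a $3$-robust graph with $N=2m+5$ agents, one of them Byzantine, with the following property. For every $T$, there are quadratic losses satisfying Assumption 1 and an attack under which this algorithm, with $F=1$, has
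$$\min_\alpha\mathsf{Reg}_T(\alpha)\ge2^{m-2}\ln T-O_m(1).$$

*Proof.* Start from a complete graph on the adversary and four *core* agents. Add layers $1,\dots,m$, each a pair of adjacent agents. Join every layer agent to the adversary, and join consecutive layers completely. Join the two agents of layer 1 to disjoint pairs of core agents. Each new vertex has at least three earlier neighbours, so the graph is $3$-robust.

*The instance.* Fix an integer $B\ge3$, to be chosen in terms of $m$. For $t\le T/2$, let $e(t)$ be $0$ for $B$ steps, then $1$ for $B$ steps, and so on. In these steps the core has loss $\ell(\cdot,a(t))$ with $a(t)=e(t)-\frac12$, and the layers have loss $\ell(\cdot,-\frac12)$. For $t>T/2$, put $e(t)=0$ and $a(t)=-1$, and give everyone $\ell(\cdot,-1)$. The adversary sends each core agent its own state, and sends the layers a value below all states.

*The dynamics.* Let $x_0$ be the state of the core and $x_h$ that of layer $h$. The core discards the layer values, so $x_0(t+1)$ is the mean of $a(1),\dots,a(t)$. As long as $x_0\ge x_1\ge\dots\ge x_m$, the averaging step is
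$$x_h\mapsto\frac{x_{h-1}+2x_h+2x_{h+1}}5\quad(1\le h<m),\qquad x_m\mapsto\frac{x_{m-1}+2x_m}3 .\tag{6}$$
It acts on the gaps $g_h=x_{h-1}-x_h$ by
$$g_1\mapsto\frac{4g_1+2g_2}5,\qquad g_h\mapsto\frac{g_{h-1}+2g_h+2g_{h+1}}5\quad(1<h<m),\qquad g_m\mapsto\frac{g_{m-1}}5+\frac{4g_m}{15}.$$
The derivative step subtracts $g_h(t)/t$ from each gap and adds $e(t)/t$ to the first. The gaps vanish for $t\le4$, and $4/15>1/4$. Hence the ordering persists. All states also stay in $[-1,1]$.

Read (6) as a Markov chain absorbed at $0$, and let $\mathbf P$ be its transition matrix on $\{1,\dots,m\}$. The vector $X$ with entries $X_h=x_0-x_h\ge0$ satisfies
$$X(t+1)=\mathbf PX(t)+\frac{e(t)\mathbf 1-X(t)}t .$$
The powers of $\mathbf P$ decay geometrically, so $X(t)=O_m(1/t)$. Thus $Z(t)=(t-1)X(t)$ obeys $Z(t+1)=\mathbf PZ(t)+e(t)\mathbf 1+O_m(1/t)$. Extend $e$ periodically to nonpositive times. For $t\le T/2$ we obtain
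$$Z_m(t)=\sum_{i\ge0}(\mathbf P^i\mathbf 1)_m\,e(t-1-i)+O_m(1/t).\tag{7}$$

The sum $\Theta=\sum_i(\mathbf P^i\mathbf 1)_m$ is the expected absorption time from $m$. The expected times $t_h$ to pass from $h$ to $h-1$ satisfy $t_m=3$ and $t_h=5+2t_{h+1}$. Hence $\Theta\ge3\cdot2^{m-1}$.

For $0\le l\le B$, the mean of $e(t-l)a(t)$ over a period is $\frac14(1-2l/B)$. By dominated convergence, the period mean of $a(t)$ times the sum in (7) tends to $\Theta/4$ as $B\to\infty$. Choose $B$ so that this mean is at least $2^{m-2}$.

*The regret.* Take an agent of layer $m$, and let $u=x_0(T+1)=-\frac12+O_m(1/T)$. If the layers have total weight $w_t$, its regret at step $t$ is
$$\ell(x_m(t),a(t))-\ell(u,a(t))+w_te(t)(x_m(t)-u).$$
For $t\le T/2$, both $x_0(t)$ and $x_m(t)$ are $O_m(1/t)$. So the last terms sum to at least $-O_m(1)$, whatever the weights.

Since $x_0(t)$ minimizes the sum of the earlier core losses, the minimum of that sum grows by at most $\ell(x_0(t),a(t))$ at step $t$. Hence $\sum_t\ell(x_0(t),a(t))\ge\sum_t\ell(u,a(t))$. By convexity, the regret is therefore at least
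$$\sum_{t\le T}X_m(t)(a(t)-x_0(t))-O_m(1)\ge\sum_{2\le t\le T/2}\frac{Z_m(t)a(t)}{t-1}-O_m(1)\ge2^{m-2}\ln T-O_m(1).\qquad∎$$

On the same graph and loss class, Algorithm 1 guarantees $\frac12\ln T+O(N\ln\ln T)$.

## 6. CONCLUSION

For smooth strongly convex scalar losses, the deterministic minimax value of the agent's regret of [SGK21] has the single-agent leading term on every network with finite agreement time. This also says something about the benchmark. A vanishing freedom to reweight after the run hides the multiplicative cost of decentralization.

Two gaps remain. For smooth losses, the upper bound carries $\tau^*\ln\ln T$, while the lower bound forces only $\Omega(\tau^*)$. For non-smooth losses and $T\ge\tau^*$, we have only placed the minimax regret between $\Omega(\ln T+\tau^*)$ and $O(\tau^*\ln T)$. We have not optimized the constants or the message length, which grows with $t$. We make no claim about randomized algorithms or about the network regret of [SGK21].
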